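# Hardness of Approximate Pricing in Barter Exchanges: Sharp Thresholds for Growing Cycle and Chain Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

A kidney exchange arranges transplants along cycles of length at most $L$ and along altruist-initiated chains of length at most $K$. Branch-and-price solvers must repeatedly find a cycle or chain of positive price, a problem that Plaut, Dickerson, and Sandholm proved NP-complete. We determine how far this hardness extends to approximation when both caps grow. If $L=\lfloor K/\kappa\rfloor$ for a fixed rational $\kappa>1$, the threshold is exactly $\kappa$ for unit weights and exactly $\lceil\kappa\rceil$ for general nonnegative weights: every smaller constant factor is NP-hard, and every larger one is achievable in polynomial time. If $K/L\to\infty$ and $L\ge K^\gamma$ for a fixed $\gamma>0$ (with $\gamma>1/2$ for unit weights), the threshold is asymptotic to $K/L$. For all caps $K>L\ge 2$, we also find the exact worst-case loss of the position-indexed relaxation under unit weights and under patient weights. It meets the thresholds above. Under general edge weights its loss is unbounded once $K\ge L+2$, and we give a different algorithm that meets them.

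## 1. Introduction

A barter market lets its participants trade goods without payments. In kidney exchange [1], the participants are patient-donor pairs, together with altruists who donate without asking for anything in return. The market is described by a directed *compatibility graph* $G=(V,E)$. Here $V=P\cup A$ consists of the pairs and the altruists, no edge enters $A$, and each edge $e$ is a possible transplant of value $w_e\ge0$. We distinguish *unit weights* ($w\equiv1$), *patient weights* ($w_{(u,v)}$ depends only on $v$), and general *edge weights*.

To clear the market, one selects disjoint cycles of at most $L$ edges and chains of at most $K$ edges so as to maximize total weight. A chain is a simple path that starts at an altruist. The *cycle formulation* of this problem has a variable, or column, for each permitted cycle and chain. Branch and price [2] solves its linear relaxation by adding columns of positive price until none remain.

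Positive-price cycles can be found in polynomial time [3, 4]. Plaut *et al.* [5] showed that the problem becomes NP-complete once chains are included. They reduce from Hamiltonian path, and remove short cycles by subdividing every edge. Thus $K/L$ is about the number of vertices of the Hamiltonian path instance, and the resulting approximation gap tends to $1$. They recommend the position-indexed model of Dickerson *et al.* [6], which needs no chain pricing. Its relaxation, however, can be arbitrarily weaker than that of the cycle formulation as $K$ grows [6]. Later solvers returned to exact chain pricing [7, 8], and Arslan *et al.* [8] identified conditions under which pricing is polynomial. Barkel *et al.* [9] survey this work.

Known inapproximability results do not say how much accuracy a polynomial-time pricer must give up. Those of Luo *et al.* [10] concern the integral packing of short cycles, whose relaxation is easy. Björklund *et al.* [11] proved that longest directed path is hard to approximate within $|V|^{1-\varepsilon}$. Together with edge subdivision, this gives a factor $(K/L)^{1-\varepsilon}$ when $K/L$ is polynomially large, and nothing when $K/L$ is bounded.

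In this paper, we prove matching lower and upper bounds, including the leading constant. For $L=\lfloor K/\kappa\rfloor$, the threshold is $\kappa$ with unit weights and $\lceil\kappa\rceil$ with patient or edge weights. For example, if both caps grow and chains may be just one percent longer than cycles, weighted pricing is NP-hard within every factor below $2$ and polynomial within every factor above $2$. When $K/L\to\infty$ and $L\ge K^\gamma$, the threshold is asymptotic to $K/L$; here $\gamma>0$ is fixed, and unit weights require $\gamma>1/2$. Our algorithms apply to all caps. For constant $L$, we do not obtain a sharp threshold.

Our reduction borrows from [11] the idea of making a valuable path solve many copies of a disjoint paths instance. We leave the short cycles inside the copies intact and ensure that they have no positive price. Each copy then uses an additive $L$ of the chain cap, whereas subdivision would multiply its length by $L$. Most of the technical work lies in showing that no reduction can do better for edge weights.

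## 2. The approximate pricing problem in kidney exchange

Throughout, $K>L\ge2$, the caps are written in unary, and all numerical data are rational. Put

$$\alpha=\frac{K}{L+1},\qquad q=\left\lfloor\frac{K-1}{L+1}\right\rfloor=\lceil\alpha\rceil-1 .$$

A cycle is *short* if it has at most $L$ edges, and *long* otherwise. The columns are the short cycles and the chains with at most $K$ edges. Given dual values $\delta_v\ge0$, a column $c$ has weight $w(c)=\sum_{e\in c}w_e$, cost $\delta(c)=\sum_{v\in c}\delta_v$, and price $w(c)-\delta(c)$. Let $\mathrm{OPT}$ be the optimal clearing value. By duality, the relaxation of the cycle formulation has value

$$Z=\min\Big\{\sum_v\delta_v:\ \delta\ge0,\ \ \delta(c)\ge w(c)\text{ for every column }c\Big\}.$$

For $\rho\ge1$, the *$\rho$-pricing problem* is to return a column of positive price, or to report correctly that $w(c)\le\rho\,\delta(c)$ for every column $c$. The case $\rho=1$ is the general pricing problem of [5]. A report shows that $\rho\delta$ is dual feasible, so column generation may stop within a factor $\rho$ of $Z$, as in Farley's bound [12].

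A *$\rho$-bound* is a number $U$ with $\mathrm{OPT}\le U\le\rho Z$. A polynomial-time $\rho$-pricer yields a $(1+\varepsilon)\rho$-bound in polynomial time, by the standard approximate separation argument [13]. Run the ellipsoid method on the dual with the extra constraint $\sum_v\delta_v\le\tau$. Either it proves $Z>\tau$, or the pricer makes a report, which proves $Z\le\rho\tau$. Then search over $\tau$.

All our algorithms first look for a short cycle of positive price. Dynamic programming finds the highest-priced closed walk with at most $L$ edges. If its price is positive, so is the price of one of the cycles into which it decomposes. In analyzing the algorithms, we therefore assume that

$$w(C)\le\delta(C)\quad\text{for every short cycle }C. \tag{1}$$

From now on, a *walk* starts at an altruist, has at most $K$ edges, and may repeat vertices. Its length $|W|$, weight, and cost count repetitions.

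The *loop erasure* of a walk $W$ reads its edges in order while maintaining a simple *current path*. When an edge enters a vertex of the current path, we erase the cycle that it forms, and call that edge the cycle's *closing edge*. The weight and cost of $W$ are the sums of those of the final path and the erased cycles. Every nontrivial current path is a chain of cost at most $\delta(W)$. The first edge is never erased, so the erased cycles have total length at most $K-1$, and at most $q$ of them are long.

**Lemma 1.** *Assume (1), and suppose that no current path in the loop erasure of $W$ has positive price. Then*

$$w(W)\le\delta(W)+\sum_{C\text{ erased and long}}w(C).$$

*Every erased cycle $C$ with closing edge $e$ satisfies $w(C)-w_e\le\delta(W)$. With patient weights, it satisfies $w(C)\le\delta(W)$.*

*Proof.* The final path and the short erased cycles weigh no more than they cost, which gives the first claim. Just before $C$ is closed, the current path contains $C-e$ and has weight at most $\delta(W)$. This path also contains an edge outside $C$ that enters the head of $e$. With patient weights, that edge has weight $w_e$. ∎

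We also need a simple test for valuable segments.

**Lemma 2.** *For every fixed $\ell$, in polynomial time one can either find a positive-price chain or certify that $w(p)\le\delta(c)$ whenever $p$ is a subpath, with at most $\ell$ edges, of a chain $c$ with at most $K$ edges. In particular, $\lceil K/\ell\rceil$-pricing is polynomial.*

*Proof.* For each path $p$ with at most $\ell$ edges, compute a cheapest permitted chain that ends with $p$, if one exists. After deleting all vertices of $p$ but the first, this is a shortest path problem with nonnegative costs and a bound on the number of edges. If $p$ lies on $c$ and $w(p)>\delta(c)$, the chain found has positive price. For the last claim, cut $c$ into at most $\lceil K/\ell\rceil$ such subpaths. ∎

## 3. Worst-case examples for the position-indexed model

The position-indexed chain-edge formulation [6] has a variable for each short cycle and for each edge at each position of a chain. The latter variables form a flow in a layered acyclic graph. Decomposing this flow shows that the relaxation is a fractional packing of short cycles and walks, where a walk uses a vertex once per visit. Let $Z_{\rm PI}\ge Z$ be its value.

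**Theorem 1.** *For all $K>L\ge2$, the maximum of $Z_{\rm PI}/Z$ over instances with $Z>0$ is $\alpha$ for unit weights and $\lceil\alpha\rceil$ for patient weights. With these respective values of $\rho$, the $\rho$-pricing problem is solvable in polynomial time. For edge weights and any fixed $K\ge L+2$, the ratio is unbounded, even if every edge lies on a permitted chain.*

*Proof.* Let $W$ satisfy the hypotheses of Lemma 1. With patient weights, the lemma gives $w(W)\le(q+1)\delta(W)$. With unit weights, let $W'$ be the prefix of $W$ with $\min\{|W|,L+1\}$ edges. Its first edge is never erased, so it has no long erased cycle. Therefore

$$w(W)\le\alpha\, w(W')\le\alpha\,\delta(W')\le\alpha\,\delta(W).$$

In both cases, $w(W)\le\rho\,\delta(W)$.

If $\delta$ is an optimal dual solution for $Z$, these hypotheses hold for every walk. Then $\rho\delta$ is dual feasible for the packing of walks and short cycles, so $Z_{\rm PI}\le\rho Z$.

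For arbitrary $\delta$, maximize $w(W)-\rho\,\delta(W)$ over walks by dynamic programming. If the maximum is positive, some current path of an optimal walk has positive price. Otherwise we may report that $w(c)\le\rho\,\delta(c)$ for every column.

For tightness, take $q+1$ disjoint cycles of length $L+1$, each with a marked vertex. Add one altruist with an edge to each marked vertex. Give value $1/(q+1)$ to each of the $q+1$ walks of length $K$. This is feasible, since such a walk visits each vertex at most $q+1$ times. With unit weights, it gives $Z_{\rm PI}\ge K$, while $Z=L+1$. With weight $1$ on the marked vertices and $0$ elsewhere, it gives $Z_{\rm PI}\ge q+1$, while $Z=1$.

For edge weights, take $n$ disjoint cycles of length $L+1$, and choose an edge $(u_i,z_i)$ on the $i$th cycle. Add altruists $a,a_1,\dots,a_n$ and the edges $(a,u_i)$ and $(a_i,z_i)$. The chosen edges have weight $1$ and all others have weight $0$. Every edge lies on a permitted chain, but only chains from $a$ can have positive weight, so $Z=1$. The walk from $a_i$ that goes once around the $i$th cycle has $L+2$ edges and weight $1$. Giving each of these walks value $1/2$ shows that $Z_{\rm PI}\ge n/2$. ∎

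For the caps $L=3$ and $K=5$ used in the counterexample of [5], the three ratios are $5/4$, $2$, and $\infty$. We next show that, when both caps grow, the losses for unit and patient weights cannot be avoided by changing the model.

## 4. Main result

**Theorem 2.** *Fix $0<\eta<1$. Let $L=L(K)$ be computable in time polynomial in $K$, and put*

$$\beta=\frac{K}{L+K^\eta}.$$

*Suppose that, for all sufficiently large $K$, we have $2\le L<K$ and the factor $\rho=\rho(K)\ge1$ satisfies*

$$\rho<\lceil\beta\rceil\quad\text{(patient weights)},\qquad\qquad \rho<\frac{\beta}{1+K^{1+\eta}/L^2}\quad\text{(unit weights)}.$$

*Then, for the respective weights, both $\rho$-pricing and computing a $\rho$-bound are NP-hard. This holds with one altruist, and with $\delta$ an optimal dual solution for a given subset of the columns.*

*Proof.* We reduce from the two disjoint paths problem: given a digraph $H$ and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. This problem is NP-complete [14].

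First join each vertex of $H$ to a new private twin by a 2-cycle. A twin cannot be an interior vertex of a path, so the answer is unchanged. Let $h$ be the number of vertices after this step. Choose a sufficiently large $K$, polynomial in $h$, with $h\le K^\eta$. Put

$$m=\left\lfloor\frac{K-1}{L+h}\right\rfloor,\qquad\text{so that}\qquad m+1=\left\lceil\frac K{L+h}\right\rceil\ge\lceil\beta\rceil\ge2 .$$

The graph $G$ consists of an altruist $a$, copies $H^1,\dots,H^m$ of $H$, and directed paths $Q_0,\dots,Q_{m+1}$ with $L$ vertices each. We call these paths *petals*. A petal is entered at its first vertex and left at its last. The connecting edges are

$$a\to Q_0,\qquad a\to s_1^1,\qquad t_2^m\to Q_{m+1},$$

$$t_1^j\to Q_j\to s_2^j\quad(1\le j\le m),\qquad t_2^j\to s_1^{j+1}\quad(1\le j<m).$$

The weights and dual values are as follows.

- For patient weights, the first vertex of each petal has weight $1$ and every other vertex has weight $0$. Set $\delta_a=1$ and $\delta_v=0$ elsewhere.
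- For unit weights, set $\delta_a=L$, $\delta_v=1$ on the copies of $H$, and $\delta_v=0$ on the petals.

Let $D=\sum_v\delta_v$, which equals $1$ in the first case and $L+mh$ in the second. The chain $aQ_0$ and the twin 2-cycles are disjoint, have price $0$, and have total weight $D$. Hence $\delta$ is an optimal dual solution for the model restricted to these columns.

Suppose that the two disjoint paths exist. Starting from $a$, for $j=1,\dots,m$ follow the first path in $H^j$, then $Q_j$, then the second path in $H^j$. Finish along $Q_{m+1}$, and truncate the result to $K$ edges if necessary. Call this chain $c$. It reaches $Q_{m+1}$ within $m(L+h)+1\le K$ edges. With patient weights,

$$w(c)=m+1\ge\lceil\beta\rceil>\rho D .$$

With unit weights, $w(c)\ge\min\{K,(m+1)L\}\ge\beta L$, whereas

$$D=L+mh\le L\big(1+K^{1+\eta}/L^2\big).$$

So $w(c)>\rho D\ge\rho\,\delta(c)$ in both cases. A $\rho$-pricer must return a column, and every $\rho$-bound exceeds $\rho D$.

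Suppose that the two disjoint paths do not exist. We claim that every chain meets at most one petal. This is clear for a chain that meets $Q_0$. Consider a chain that meets $Q_j$ and $Q_k$ with $1\le j<k$. No edge leads back to an earlier copy. The chain must therefore travel inside $H^j$ from $s_1^j$ to $t_1^j$, traverse $Q_j$, and then travel inside $H^j$ from $s_2^j$ to $t_2^j$. Since a chain is simple, these two passages are disjoint, a contradiction.

The weight that a chain collects on petal vertices is thus at most $\delta_a$. In the copies of $H$, every edge weighs exactly the dual value of its head. Hence no chain has positive price. A cycle that meets a petal has at least $L+2$ edges, so every short cycle lies in a copy of $H$ and has price $0$. It follows that $\delta$ is dual feasible and $Z=D$. A $\rho$-pricer cannot return a column, and every $\rho$-bound is at most $\rho D$. ∎

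The second half of the proof never uses the chain cap. The hardness therefore persists even if the pricer may return chains of any length. Lemma 2 shows that $K^\eta$ cannot be replaced by a constant in Theorem 2 unless $\mathrm P=\mathrm{NP}$.

## 5. A matching algorithm for edge weights

The last example of Section 3 suggests that edge weights might be much harder than patient weights. In fact, they cost only an arbitrarily small extra factor.

**Theorem 3.** *For every fixed $\varepsilon>0$, the $(1+\varepsilon)\lceil\alpha\rceil$-pricing problem with edge weights is solvable in polynomial time. The degree of the polynomial is $O(1/\varepsilon^2)$, independently of $K$ and $L$.*

The obstacle is the closing edge in Lemma 1, which may be as valuable as the rest of its cycle. We can afford to guess only a constant number of valuable edges at a time. We therefore cut a walk into blocks, and require for each block a separate route from an altruist that avoids the heads of the block's valuable edges. That route lets us enter an erased cycle at a point where little weight is lost.

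Assume that $1/\varepsilon\ge6$ is an integer. Fix a budget $B>0$, to be chosen later, and delete all edges of weight greater than $B$. Call a remaining edge *heavy* if its weight exceeds $\varepsilon B$, and *light* otherwise. Round each $\delta_v$ up to a multiple of

$$\frac{\varepsilon B}{(1+\varepsilon)(K+1)},$$

and denote the result by $\hat\delta_v$. Rounded costs up to $B$ take $O(K/\varepsilon)$ values. Prices always refer to the original $\delta$.

A *guarded walk* is a walk $W$ with $\hat\delta(W)\le B$, divided into consecutive blocks $W_1,\dots,W_m$ with at most $N=6/\varepsilon^2$ heavy edges each. Every block $W_j$ comes with a *guard* $T_j$, a simple path from an altruist to the first vertex of $W_j$, such that:

1. the length and rounded cost of $T_j$ are at most those of the prefix of $W$ that ends where $W_j$ begins;
2. the head of every heavy edge of $W_j$ occurs only once in the concatenation $T_jW_j$.

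The guard $T_1$ is a single vertex. By the first condition, each $T_jW_j$ is a walk of cost at most $B$.

**Lemma 3.** *Assume (1). Given a guarded walk $W$ with $m$ blocks, one can find a positive-price chain in polynomial time whenever*

$$w(W)>(1+\varepsilon)(q+1)B+5mB .$$

*If $m=1$, the term $5mB$ may be omitted.*

*Proof.* We test all current paths of the loop erasures below, and at most one further chain for each erased cycle of $W$. Suppose that none has positive price. We bound $w(W)$ from above.

If $m=1$, every closing edge is light, because its head occurs twice in $W$. Lemma 1 gives $w(W)\le B+q(1+\varepsilon)B$, as required.

For general $m$, we first discard weight at most $5B$ from each block, by two rules. Different occurrences of an edge are treated separately.

For an edge $f$ of $W_j$, let $U_f$ be the part of $T_jW_j$ before $f$. Let $R_f$ be the final path in the loop erasure of $U_f$; it ends at the tail of $f$. The first rule discards $f$ if

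$$|R_f|>K-2(L+1).$$

Let $f$ be the last edge of $W_j$ discarded by this rule, if there is one. The cycles erased from $U_f$ have total length less than $2(L+1)$, so at most one of them is long. All edges weigh at most $B$, so Lemma 1 gives $w(U_f)\le3B$. The other edges discarded from $W_j$ by this rule lie in $U_f$. Together with $f$, they weigh at most $4B$.

Now perform the loop erasure of $W$ itself. The second rule discards the edges of $W_j$ that are on the current path when $W_j$ ends. They weigh at most $B$.

Call the other edges of $W$ *retained*. Each retained edge belongs to a cycle that is erased during that edge's own block. In particular, all retained edges of an erased cycle $C$ come from one block. Write $w'(C)$ for their weight. We claim that

$$w'(C)\le\delta(C)+(1+\varepsilon)B\left\lfloor\frac{|C|}{L+1}\right\rfloor. \tag{2}$$

If $C$ is short, this follows from (1). If $|C|\ge2(L+1)$, it follows from the bound $w(C)\le2B$ given by Lemma 1. So suppose that $L+1\le|C|<2(L+1)$. If $C$ has no retained heavy edge, its closing edge contributes at most $\varepsilon B$ to $w'(C)$, and Lemma 1 gives $w'(C)\le(1+\varepsilon)B$.

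Otherwise, let $f$ be the retained heavy edge of $C$ that comes first in $W$, and let $W_j$ be its block. The head of each retained heavy edge of $C$ occurs just once in $T_jW_j$, and that occurrence is after $U_f$. Hence $R_f$ avoids all these heads.

The path $R_f$ ends on $C$. Follow it to its first vertex $z$ on $C$, and then go around $C$, stopping just before returning to $z$. The result is a simple path from an altruist. Since $f$ was retained, its length is at most

$$K-2(L+1)+|C|-1<K .$$

It is therefore a permitted chain, and we test it. Its cost, and hence its weight, is at most $B+\delta(C)$. It contains every edge of $C$ except the one entering $z$. That edge is not a retained heavy edge, because $z$ lies on $R_f$. Thus $w'(C)\le B+\delta(C)+\varepsilon B$, which proves (2).

The erased cycles of $W$ have total cost at most $B$ and total length at most $K-1$. Summing (2) and restoring the discarded weight gives

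$$w(W)\le B+(1+\varepsilon)qB+5mB. \qquad ∎$$

*Proof of Theorem 3.* Put

$$\lambda=(1+6\varepsilon)(q+1),\qquad \rho=(1+\varepsilon)^2\lambda,\qquad M=\max\{1,\lfloor\varepsilon(q+1)\rfloor\}.$$

We solve $\rho$-pricing; rescaling $\varepsilon$ then gives the theorem.

First run the short cycle test and the test of Lemma 2 with $\ell=1$. If neither finds a column, then (1) holds, and $w_e\le\delta(c)$ for every edge $e$ of every permitted chain $c$. In particular, chains of cost $0$ have weight $0$, and we are done if $\delta\equiv0$. Otherwise, let $B$ range over a geometric progression of ratio $1+\varepsilon$, from the least positive $\delta_v$ up to $(1+\varepsilon)^2\sum_v\delta_v$. This gives polynomially many budgets.

For each $B$, we compute a maximum-weight guarded walk with at most $M$ blocks by dynamic programming. A state records the number of blocks used, the last vertex $v$, the length $i$, and the rounded cost $b$. To append a block, enumerate its sequence of at most $N$ heavy edges, whose heads must be distinct. Let $S$ be the set of these heads.

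A guard exists exactly when $G-S$ has a path from an altruist to $v$ with length at most $i$ and rounded cost at most $b$. This is a length-bounded shortest path problem with nonnegative costs. The block itself uses the listed heavy edges in order, and otherwise uses light edges with heads outside $S$. An inner dynamic program finds the best such block for every endpoint, length, and rounded cost, by also recording how many listed edges have been used. The total time is $|E|^N$ times a polynomial.

Suppose that the optimum exceeds $\lambda B$. If the optimal walk has one block, Lemma 3 yields a positive-price chain. If it has $m\ge2$ blocks, then $m\le M\le\varepsilon(q+1)$. Hence $(1+\varepsilon)(q+1)+5m\le\lambda$, and Lemma 3 again yields such a chain.

If no budget has optimum above $\lambda B$, we report that $w(c)\le\rho\,\delta(c)$ for every column. To see that this is correct, suppose that a permitted chain $c^*$ has $w(c^*)>\rho\,\delta(c^*)$. Then $\delta(c^*)>0$, so some budget satisfies

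$$(1+\varepsilon)\,\delta(c^*)\le B\le(1+\varepsilon)^2\,\delta(c^*).$$

For this budget, no edge of $c^*$ is deleted, and $w(c^*)>\lambda B$. Since $c^*$ has at most $K+1$ vertices,

$$\hat\delta(c^*)\le\frac{B}{1+\varepsilon}+\frac{\varepsilon B}{1+\varepsilon}=B .$$

Let $c$ be the shortest prefix of $c^*$ with weight greater than $\lambda B$. Its weight is at most $(\lambda+1)B\le3(q+1)B$. As $M\ge\varepsilon(q+1)/2$, it has at most $3(q+1)/\varepsilon\le NM$ heavy edges. We can therefore cut $c$ into at most $M$ blocks with at most $N$ heavy edges each. Because $c$ is simple, its own prefixes serve as guards. So the optimum for this budget exceeds $\lambda B$, a contradiction. ∎

The three theorems together give the thresholds.

**Corollary 1.** *The following statements hold both for $\rho$-pricing and for computing a $\rho$-bound.*

*(a) Let $L=\lfloor K/\kappa\rfloor$ for a fixed rational $\kappa>1$. Put $\rho^*=\kappa$ for unit weights, and $\rho^*=\lceil\kappa\rceil$ for patient or edge weights. The problem is NP-hard for every constant $1\le\rho<\rho^*$, and polynomial for every constant $\rho>\rho^*$.*

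*(b) Let $L(K)$ be computable in time polynomial in $K$, with $K/L\to\infty$ and $L\ge K^\gamma$ for a fixed $\gamma>0$. For unit weights, assume $\gamma>1/2$. For every fixed $0<\varepsilon<1$, the problem is NP-hard for $\rho=(1-\varepsilon)K/L$, and polynomial for $\rho=(1+\varepsilon)K/L$.*

*Proof.* In (a), we have $\alpha<\kappa$. In (b), we have $\lceil\alpha\rceil=(1+o(1))K/L$, and bounded values of $K$ can be handled exactly by enumeration. The upper bounds thus follow from Theorems 1 and 3 and the separation argument of Section 2.

For the lower bounds, apply Theorem 2, noting that patient weights are a special case of edge weights. In (a), take $\eta=1/2$. Then $\beta\to\kappa$, so $\lceil\beta\rceil\ge\lceil\kappa\rceil$ for large $K$, and $K^{1+\eta}/L^2\to0$. In (b), take $\eta<\gamma$, so that $\beta=(1-o(1))K/L$. For unit weights, also take $\eta<2\gamma-1$, so that $K^{1+\eta}/L^2\to0$. ∎

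## 6. Conclusion & implications

In the regimes of Corollary 1, the NP-completeness theorem of Plaut *et al.* [5] extends to approximation factors up to the ratio of the two caps, rounded up in the weighted case. It extends no further unless $\mathrm P=\mathrm{NP}$. The hard dual values are optimal for a restricted model, so they are of the kind that column generation produces.

For unit and patient weights, this supports the recommendation in [5] to use position-indexed variables. In the same regimes, and unless $\mathrm P=\mathrm{NP}$, no bound computable in polynomial time improves that model's worst-case ratio to $Z$ by a constant factor. This includes bounds strengthened by cutting planes. For edge weights, the position-indexed bound can be arbitrarily weak already at $L=3$ and $K=5$, while Theorem 3 limits the loss to $(1+\varepsilon)\lceil K/(L+1)\rceil$ for all caps.

Two natural cases remain open. For unit weights, we do not know the threshold once $K$ reaches about $L^2$. For constant $L$, every factor $K^{1-\eta}$ with fixed $0<\eta<1$ is NP-hard with patient weights, and every factor $\lceil K/\ell\rceil$ with fixed $\ell$ is achievable, but the exact order in between is not determined here.
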